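# The Optimal Oracle Complexity of the Single Reverse Polar Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Single Reverse Polar problem (SRP) asks to minimize a separable convex function $f(x)+g(w)$ over a product of convex bodies of $\mathbb R^n$ subject to $wx\ge\alpha$. Its outer approximation algorithms are known to converge, but without a rate. We determine the worst-case cost of solving SRP with tolerance $\delta$, for $n\ge2$, when the data are given by first-order and separation oracles, the objective is bounded, and an interior "low point" and conditioning bounds are supplied. As $\delta\to0$, the cost is of order $\delta^{-(n-1)/2}$ if $\alpha\ge0$ and $\delta^{-n/2}$ if $\alpha<0$, with no logarithmic factor. The upper bound is attained by a deterministic cutting plane algorithm that needs neither regularity nor a nonconvex solver. The lower bound holds for randomized algorithms on a class with fixed conditioning. We also obtain rates for the first algorithm of Bigi, Frangioni and Zhang when its cuts are retained.

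**Keywords:** *Single reverse polar problems, oracle complexity, cutting plane algorithms, lower bounds*

**AMS Subject Classification:** *90C26, 90C60, 68Q25*

## 1 Introduction

Canonical DC programs are a standard format of global optimization, and outer approximation is a classical way to solve them [2,3]. Bigi, Frangioni and Zhang [1] extended both the format and the method to the Single Reverse Polar problem (SRP), in which two convex programs are coupled by one bilinear inequality. Their main result is the global convergence of three cutting plane algorithms, each of which repeatedly calls an approximate solver for a nonconvex subproblem. The number of calls is not bounded there, and the rate of convergence is left open [1, Section 5.5].

In this paper, we replace that convergence result with a complexity theorem that is optimal in order. A new algorithm provides the accuracy guaranteed in [1], with tolerance $\delta$, in $(C/\delta)^{d/2}$ oracle queries and arithmetic operations for small $\delta$. Here $d=n-1$ if the right-hand side $\alpha$ of the bilinear constraint is nonnegative, and $d=n$ if it is negative. On a class of instances with fixed conditioning, every algorithm needs $(c/\delta)^{d/2}$ queries, and neither $c$ nor $C$ depends on $n$. Thus the sign of $\alpha$, which plays no role in the analysis of [1], determines the exponent.

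The closest quantitative results concern low-rank nonconvexity. Vavasis [4] approximates a quadratic program with $t$ negative eigenvalues by solving $O(\delta^{-t/2})$ convex programs, for fixed $t$; see also [5]. Applied to the form $wx$, this idea leads to $O(\delta^{-n/2})$ convex programs, each with a cost that grows logarithmically with the accuracy. Pirani [6] bounds by $O(\delta^{-t/2})$ the number of globally solved subproblems in a cutting plane method for smooth DC programs with curvature dimension $t$. Sharpness is shown there for uniform approximation, not for optimization. Compared with these bounds, ours has a smaller exponent when $\alpha\ge0$, includes all the work, has no logarithmic overhead, and is matched by separable instances.

Several of our tools are known. The exponent $(n-1)/2$ for the approximation of one convex body is Dudley's [7], and Section 6 adapts the packing argument for adaptive approximation [7,8]. Hierarchies of ellipsoids that approximate caps appear in [9], and oracle constructions with polylogarithmic overhead in [10]. We use the shallow-cut rounding method [11,12]. Our search on the objective value is a simple form of finding a minimum by threshold tests [13]. The lower bounds hide a local perturbation, as in [14], and one of them uses the barrier of the second-order cone [15].

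The paper is organized as follows. Section 2 fixes the model and states the main theorem. Section 3 builds a hierarchy of convex relaxations, and Section 4 turns it into an algorithm. Section 5 proves the lower bounds. Section 6 gives rates for Algorithm $R_1$ of [1], and Section 7 concludes.

## 2 The Problem and Its Complexity

Let $n\ge2$ and consider
$$(SRP)\qquad \gamma^*=\min\{f(x)+g(w)\mid x\in\Omega,\ w\in\Gamma,\ wx\ge\alpha\}.$$
The sets $\Omega,\Gamma\subset\mathbb R^n$ are compact, convex and full-dimensional. The functions $f,g$ are convex, lower semicontinuous and finite on them. Scalar products are written $wx$ or $w\cdot x$. After scaling, $\alpha\in\{-1,0,1\}$. We write
$$z=(x,w),\qquad D=\Omega\times\Gamma,\qquad F(z)=f(x)+g(w),\qquad q(z)=wx,$$
and $R(\gamma)=\{z\in D\mid F(z)\le\gamma\}$. With $\inf\emptyset=+\infty$, let
$$V(\beta)=\inf\{F(z)\mid z\in D,\ q(z)\ge\beta\},\qquad \phi(\delta)=\inf\{F(z)\mid z\in D,\ q(z)>\alpha+\delta\}.$$
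Then $\gamma^*=V(\alpha)\le V(\alpha+\delta)\le\phi(\delta)$ for $\delta\ge0$. The stopping test of [1] certifies that the current value is at most $\phi(\delta)$. The problem is *regular* if $\phi(0)=\gamma^*$, and only then does this bound tend to $\gamma^*$ as $\delta\downarrow0$.

As in [1], we are given a *low point* $\bar z=(\bar x,\bar w)\in\operatorname{int}D$ with $\bar\gamma=F(\bar z)<\gamma^*$. To quantify this assumption, let $B(z,r)$ denote a closed Euclidean ball. For $\rho>0$ and $\kappa\ge2$, the class $\mathcal P(n,\alpha,\rho,\kappa)$ consists of the instances, supplied with $\bar z$ and a number $M>0$, such that
$$B(\bar z,\rho/\kappa)\subseteq D\subseteq B(0,\rho),\qquad F\le\bar\gamma+M\ \text{ on }D,\qquad \gamma^*\ge\bar\gamma+M/\kappa. \tag{1}$$
Every instance of [1] whose objective is bounded on $D$ belongs to such a class.

The data are accessed by *queries*. A query at $x\in\operatorname{int}\Omega$ returns $f(x)$ and a subgradient. A query at any other $x$ returns the point of $[\bar x,x]\cap\partial\Omega$ and a halfspace supporting $\Omega$ there; this is the separation tool of [1, Section 4.2]. Queries to $g$ and $\Gamma$ are analogous. Arithmetic operations, including square roots, are exact and have unit cost.

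For the lower bounds we use a weak notion of solution. A *$\delta$-solution* is a point $z\in D$ with
$$q(z)\ge\alpha-\delta,\qquad F(z)\le\phi(\delta)+\delta .$$

**Theorem 2.1** *Let $n\ge2$. Put $d=n-1$ if $\alpha\in\{0,1\}$ and $d=n$ if $\alpha=-1$.*

*(i) Given $\beta\ge\alpha$, $0<\delta\le\rho^2/8$ and an instance of $\mathcal P(n,\alpha,\rho,\kappa)$, Algorithm 1 either correctly reports $V(\beta)=+\infty$ or returns $z\in D$ with*
$$q(z)\ge\beta-\delta,\qquad F(z)\le V(\beta). \tag{2}$$
*The number of its queries and arithmetic operations is at most*
$$\Lambda^2\,(C\rho^2/\delta)^{d/2},\qquad \Lambda=\max\Big\{1,\frac{\log\kappa}{\log(\rho^2/\delta)}\Big\},$$
*where $C$ is an absolute constant. In particular, $\Lambda=1$ when $\delta\le\rho^2/\kappa$.*

*(ii) Let $\rho\ge7$, $\kappa\ge2\rho$ and $0<\delta\le10^{-7}$. Suppose that a randomized algorithm returns a $\delta$-solution with probability at least $2/3$ on every instance of $\mathcal P(n,\alpha,\rho,\kappa)$ with $\phi(\delta)<+\infty$. Then it makes at least $\frac12(555\sqrt\delta)^{-d}$ queries in the worst case. This remains true if $g$ and $\Gamma$ are known.*

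Two choices of $\beta$ are of interest, and both yield $\delta$-solutions.

**Corollary 2.1** *Under the assumptions and within the cost of Theorem 2.1(i), the following hold.*

*(a) If $V(\alpha+\delta)<+\infty$, the choice $\beta=\alpha+\delta$ gives a feasible point of value at most $\phi(\delta)$.*

*(b) If $(SRP)$ is feasible, the choice $\beta=\alpha$ gives $z_\delta\in D$ with $q(z_\delta)\ge\alpha-\delta$ and $F(z_\delta)\le\gamma^*$. As $\delta\downarrow0$, we have $F(z_\delta)\to\gamma^*$ and every cluster point of $z_\delta$ is optimal, whether or not the problem is regular.*

**Proof.** Only the last sentence does not restate (2). Any cluster point $z$ is feasible. By lower semicontinuity, along the corresponding subsequence,
$$\gamma^*\le F(z)\le\liminf F(z_\delta)\le\limsup F(z_\delta)\le\gamma^*.$$
Compactness of $D$ completes the proof. □

Part (a) is the guarantee of [1]. Part (b) also covers complementarity constraints, for which $q\le\alpha$ on $D$ and hence $\phi\equiv+\infty$. Its points may be slightly infeasible; see [16] for a discussion of the two notions of approximation.

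In Sections 3, 4 and 6 we replace $z$ by $z/\rho$ and $F$ by $(F-\bar\gamma)/M$. This divides $\alpha,\beta,\delta$ by $\rho^2$ and turns (1) into
$$B(\bar z,1/\kappa)\subseteq D\subseteq B(0,1),\qquad F(\bar z)=0,\qquad F\le1\ \text{ on }D,\qquad\gamma^*\ge1/\kappa. \tag{3}$$
On $B(0,1)$ we have $|q|\le1/2$, and $q$ is $1$-Lipschitz.

## 3 A Hierarchy of Convex Relaxations

In this section, we cover $\{q\ge\beta\}$ by a tree of convex sets. The key property is that a set which matters contains a copy of its parent, shrunk by a constant factor.

### 3.1 A Conic Form of the Constraint

Since $\beta\ge\alpha>q(\bar z)\ge-1/2$, and since $\beta>1/2$ implies $V(\beta)=+\infty$, we may assume $|\beta|\le1/2$. Define
$$\begin{array}{lll}P(z)=\frac12(x+w),&N(z)=\big(\beta+\frac14\|x-w\|^2\big)^{1/2}&\text{if }\beta\ge0,\\[4pt] P(z)=\big(\frac12(x+w),\sqrt{-\beta}\big),&N(z)=\frac12\|x-w\|&\text{if }\beta<0.\end{array}$$
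The map $P$ is affine with values in $\mathbb R^k$, where $k=n$ in the first case and $k=n+1$ in the second. Thus $1\le k-1\le d$. The function $N$ is convex and nonnegative, and
$$q(z)-\beta=\|P(z)\|^2-N(z)^2. \tag{4}$$
Moreover, $\|P\|\le1$ and $N\le1$ on $B(0,1)$.

Let $\Sigma$ be the unit sphere of $\mathbb R^k$. For $u\in\Sigma$, consider the convex functions
$$\pi_u(z)=\operatorname{dist}(P(z),\mathbb Ru),\qquad \chi_u(z)=N(z)-u\cdot P(z).$$

**Lemma 3.1** *If $z\in B(0,1)$, $u,v\in\Sigma$ and $\|u-v\|\le\theta$, then*
$$\pi_u(z)\le\pi_v(z)+\theta,\qquad \chi_u(z)\le\chi_v(z)+\theta\pi_v(z)+\theta^2/2 .$$

**Proof.** Write $P(z)=tv+y$ with $y\perp v$, so that $|t|\le1$ and $\|y\|=\pi_v(z)$. Then $\pi_u(z)\le\|P(z)-tu\|\le\|y\|+\theta$. Also,
$$\chi_u(z)-\chi_v(z)=t(1-u\cdot v)+(v-u)\cdot y\le\theta^2/2+\theta\|y\|. \qquad\square$$

### 3.2 Cells and Their Relaxations

Let $\theta_j=2^{-j}$, and let $J$ be the least integer with $8\theta_J^2\le\delta$. For $0\le j\le J$, a *cell of level $j$* is a closed cube of the grid $(\theta_j/\sqrt k)\mathbb Z^k$ that meets $\Sigma$. Its diameter is $\theta_j$. Under inclusion the cells form a forest, with roots at level $0$ and leaves at level $J$.

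The cells of level $j$ lie in the shell $1-\theta_j\le\|y\|\le1+\theta_j$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Comparing volumes, we find that the number of cells of level $j$ is at most
$$k\,2^k(2\pi e)^{k/2}\,\theta_j^{1-k}. \tag{5}$$

For each cell $T$, of level $j$, fix $u=u_T\in T\cap\Sigma$ and set
$$K_T(\gamma)=\{z\in R(\gamma)\mid \pi_u(z)\le2\theta_j,\ \chi_u(z)\le2\theta_j^2\}.$$
This set is compact and convex. We call $z^*\in D$ a *witness* for $T$ if $q(z^*)\ge\beta$ and $P(z^*)=\|P(z^*)\|v$ for some $v\in T\cap\Sigma$. Every $z^*\in D$ with $q(z^*)\ge\beta$ is a witness for all the cells of some path from a root to a leaf.

**Proposition 3.1** *The following statements hold for every $\gamma$.*

*(i) If $T$ is a root, then $K_T(\gamma)=R(\gamma)$.*

*(ii) If $T'$ is a child of $T$, then $K_{T'}(\gamma)\subseteq K_T(\gamma)$.*

*(iii) If moreover $z^*\in R(\gamma)$ is a witness for $T'$, then $\frac{11}{12}z^*+\frac1{12}K_T(\gamma)\subseteq K_{T'}(\gamma)$.*

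*(iv) If $T$ is a leaf, then $q\ge\beta-\delta/2$ on $K_T(\gamma)$.*

**Proof.** Statement (i) holds because $\pi_u\le1$ and $\chi_u\le2$ on $B(0,1)$.

For (ii) and (iii), let $u=u_T$ and $u'=u_{T'}$, and let $\theta$ and $\theta'=\theta/2$ be the two diameters. Then $\|u-u'\|\le\theta$. If $z\in K_{T'}(\gamma)$, then $\pi_{u'}(z)\le\theta$ and $\chi_{u'}(z)\le\theta^2/2$. Lemma 3.1 gives $\pi_u(z)\le2\theta$ and $\chi_u(z)\le2\theta^2$, which is (ii).

Let $v$ be the direction associated with the witness. Then $\pi_v(z^*)=0$ and, by (4), $\chi_v(z^*)\le0$. Since $\|u'-v\|\le\theta'$, Lemma 3.1 yields
$$\pi_{u'}(z^*)\le\theta',\qquad\chi_{u'}(z^*)\le\theta'^2/2 .$$
For $z\in K_T(\gamma)$, the same lemma yields
$$\pi_{u'}(z)\le3\theta=6\theta',\qquad\chi_{u'}(z)\le9\theta^2/2=18\theta'^2 .$$
By convexity, the point $\frac{11}{12}z^*+\frac1{12}z$ belongs to $R(\gamma)$ and satisfies $\pi_{u'}\le\frac{17}{12}\theta'$ and $\chi_{u'}\le\frac{47}{24}\theta'^2$. This proves (iii).

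Finally, at a leaf we have $\|P\|-N\ge-2\theta_J^2$ and $0\le\|P\|+N\le2$. Hence (4) gives $q-\beta\ge-4\theta_J^2\ge-\delta/2$. □

## 4 The Basic Subprocedures and the Algorithm

Treating the leaves separately would cost a factor $\log(1/\delta)$ for each convex problem, and bisection on $\gamma$ would cost another. The next two subsections remove these factors in turn. Throughout, $m=2n$, $\omega=2m^{3/2}$ and $\gamma\ge1/\kappa$.

### 4.1 Rounding a Cell

With two queries and $O(n)$ operations we can *test* a point $y$ against $K=K_T(\gamma)$. The test either confirms $y\in K$, or produces $a\ne0$ with $a\cdot(z-y)\le0$ for all $z\in K$. Indeed, if $y\notin\operatorname{int}D$ we use the supporting halfspace. Otherwise we use a subgradient of a violated constraint among those on $F$, $\pi_u$ and $\chi_u$. If that subgradient is zero, then $K$ is empty and any $a$ will do.

**Lemma 4.1** *There is a procedure that, given an ellipsoid $E\supseteq K$ and a number $0<\nu\le\operatorname{vol}E$, does one of the following:*

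- *it answers "small", in which case $\operatorname{vol}K<\nu$;*
- *it returns an ellipsoid $E'\supseteq K$ whose center is in $K$ and which satisfies $\operatorname{vol}K\ge\omega^{-m}\operatorname{vol}E'$.*

*It uses $O(m^3(1+\log(\operatorname{vol}E/\nu)))$ queries and operations.*

**Proof.** This is the shallow-cut method [11, Section 3.3], which we recall. Write $E=c+A\,B(0,1)$. If $\operatorname{vol}E<\nu$, answer "small". Otherwise test the $2m$ points $c\pm Ae_i/(2m)$. If all are confirmed, then $K\supseteq c+A\,B(0,1/\omega)$, and we return $E$.

If one of them produces a vector $a$, then $a\cdot(z-c)\le\|A^Ta\|/(2m)$ on $K$. In suitable affine coordinates, $K$ lies in $\{y\mid\|y\|\le1,\ y_1\le1/(2m)\}$. This set is contained in the ellipsoid with center $-e_1/(2m+2)$, first semiaxis $(2m+1)/(2m+2)$, and remaining semiaxes $((m^2-1/4)/(m^2-1))^{1/2}$; see [12]. Replace $E$ by this ellipsoid and repeat. Each replacement multiplies the volume by at most
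$$\exp\Big(-\frac1{2(m+1)}+\frac3{8(m+1)}\Big)=\exp\Big(-\frac1{8(m+1)}\Big),$$
and each round costs $O(m^2)$. □

To *round* a cell $T$ at level $\gamma$ means to apply Lemma 4.1 to $K_T(\gamma)$ with the following input.

- If $T$ is a root, take $E=B(0,1)$ and $\nu=\kappa^{-2m}\operatorname{vol}E$.
- Otherwise, take as $E$ the ellipsoid returned for the parent of $T$ at the same $\gamma$, and $\nu=(12\omega)^{-m}\operatorname{vol}E$.

The second input is legitimate by Proposition 3.1(ii).

**Lemma 4.2** *If rounding $T$ gives the answer "small", then $R(\gamma)$ contains no witness for $T$. Rounding costs $O(m^4\log\kappa)$ at a root and $O(m^4\log m)$ at any other cell.*

**Proof.** By (3), $R(\gamma)\supseteq\bar z+(D-\bar z)/\kappa\supseteq B(\bar z,\kappa^{-2})$. Hence a root is never declared small. Suppose that $T$ has parent $T_0$ and a witness in $R(\gamma)$. Proposition 3.1(iii) gives
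$$\operatorname{vol}K_T(\gamma)\ge12^{-m}\operatorname{vol}K_{T_0}(\gamma)\ge(12\omega)^{-m}\operatorname{vol}E=\nu,$$
so the answer is not "small". The costs follow from Lemma 4.1. □

The cost of rounding a cell therefore does not depend on its level.

### 4.2 A Sweep Through the Forest

We maintain numbers $\gamma_-\le\gamma_+$ and possibly an incumbent $\hat z$, subject to two conditions:
$$1/\kappa\le\gamma_-\le V(\beta), \tag{6}$$
$$\text{either }\hat z\in R(\gamma_+)\text{ and }q(\hat z)\ge\beta-\delta/2,\quad\text{or there is no incumbent and }\gamma_+=2. \tag{7}$$
Let $b=\lceil\delta^{-1/4}\rceil$, and order the leaves by a depth-first traversal.

**Subprocedure 1** Sweep

0. Set $\Delta=(\gamma_+-\gamma_-)/b$ and $\gamma=\gamma_+-\Delta$. All cells are present and no ellipsoid is stored.
1. If no leaf remains, set $\gamma_-=\gamma$ and stop. Otherwise select the first remaining leaf.
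2. Going from the root down to this leaf, round at level $\gamma$ each cell that has no stored ellipsoid, and store the result. As soon as a cell is declared small, delete it with its descendants and go to 1.
3. Let $\hat z$ be the center of the ellipsoid of the leaf, and set $\gamma_+=\gamma$. If $\gamma_+=\gamma_-$, stop. Otherwise set $\gamma=\gamma-\Delta$, erase all stored ellipsoids and go to 1.

Note that deleted cells are not restored when $\gamma$ decreases.

**Proposition 4.1** *A sweep preserves (6) and (7), and it reduces $\gamma_+-\gamma_-$ by a factor of at least $b$. It costs at most $C_1^n\Lambda\,\delta^{-d/2}$, where $C_1$ is an absolute constant.*

**Proof.** Condition (7) is preserved by Proposition 3.1(iv). A cell declared small has no witness in the level set current at that time. It therefore has none in any later level set, since $\gamma$ only decreases. If the sweep stops at Step 1, every path from a root to a leaf contains such a cell. Then $R(\gamma)\cap\{q\ge\beta\}=\emptyset$, and (6) is preserved. The final value of $\gamma_+-\gamma_-$ is $\Delta$ or $0$.

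Step 3 is executed at most $b$ times. When it is executed, any cell that has already been rounded and still has a remaining leaf lies on the path of the current leaf, because of the depth-first order. Each execution thus causes at most one repeated rounding of a root and $J$ repeated roundings of other cells. Apart from these repetitions, each cell is rounded at most once.

By (5) and $\theta_J^{-1}\le2\sqrt{8/\delta}$, there are at most $C_2^n$ roots and $C_2^n\delta^{-d/2}$ cells, with $C_2$ absolute. Lemma 4.2 bounds the cost of all roundings by a polynomial in $n$ times
$$C_2^n\delta^{-d/2}+bJ+(C_2^n+b)\log\kappa .$$
We have $J=O(\log(1/\delta))$ and $\log\kappa\le\Lambda\log(1/\delta)$. Also, $b\log(1/\delta)=O(\delta^{-1/2})$ and $d\ge1$. The stated bound follows for the roundings.

Generating the forest costs at most an exponential in $n$ per cell. The roots are found by a search through touching cubes, and the children of a cell by inspecting its $2^k$ subcubes. A cube meets $\Sigma$ exactly when its nearest and farthest points from the origin have norms at most and at least one, respectively. The point $u_T$ is then found on the segment joining them. □

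### 4.3 The Algorithm

**Algorithm 1** Hierarchical cutting plane algorithm

0. Set $\gamma_-=1/\kappa$, $\gamma_+=2$ and $\lambda=\delta/4$. There is no incumbent.
1. While $\gamma_+-\gamma_->\lambda/\kappa$, call Subprocedure 1.
2. If there is no incumbent, report $V(\beta)=+\infty$. Otherwise return $z=(1-\lambda)\hat z+\lambda\bar z$.

**Proof of Theorem 2.1(i).** Conditions (6) and (7) hold initially, since $V(\beta)\ge\gamma^*\ge1/\kappa$. Hence they hold at Step 2. If there is no incumbent, then $V(\beta)\ge\gamma_->1$, and so $V(\beta)=+\infty$ by (3). Otherwise $z\in D$ and $q(z)\ge q(\hat z)-2\lambda\ge\beta-\delta$. Moreover,
$$F(z)\le(1-\lambda)\gamma_+\le(1-\lambda)\gamma_-+\lambda/\kappa\le\gamma_-\le V(\beta).$$

Since $\delta\le1/8$, the number of sweeps is at most
$$\big\lceil4\log(8\kappa/\delta)/\log(1/\delta)\big\rceil\le13\Lambda .$$
Proposition 4.1 bounds the total cost by $13\,C_1^n\Lambda^2\delta^{-d/2}$. As $n\le2d$, this is at most $\Lambda^2(C/\delta)^{d/2}$ for an absolute $C$. Undoing the normalization gives the result. □

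## 5 Lower Bounds

In this section, we return to the original scale and assume $\delta\le10^{-7}$. The instances below belong to $\mathcal P(n,\alpha,7,14)$, and hence to every class considered in Theorem 2.1(ii). We use the fact that a $t$-dimensional ball of radius $r$ contains at least $(r/\zeta)^t$ points at mutual distances at least $\zeta$. This holds because a maximal such set is a $\zeta$-covering.

**Lemma 5.1** *Consider instances $0,1,\dots,I$ with the same $g,\Gamma,\bar z,M$, and pairwise disjoint sets $U_1,\dots,U_I\subset\mathbb R^n$, where $I\ge6$. Suppose that, for each $i\ge1$:*

- *instances $i$ and $0$ give the same answer to every query $x\notin U_i$;*
- *every $\delta$-solution $(x,w)$ of instance $i$ has $x\in U_i$.*

*Then an algorithm that succeeds with probability at least $2/3$ on each of the instances $1,\dots,I$ needs at least $I/2$ queries in the worst case.*

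**Proof.** Suppose that the algorithm makes at most $H$ queries. Fix its random choices and run it on instance $0$ for at most $H$ queries. The queries and the output meet at most $H+1$ of the sets $U_i$. For any other $i$, the run on instance $i$ is identical and fails. Averaging over $i$ and over the random choices gives $(H+1)/I\ge2/3$, whence $H\ge I/2$. □

### 5.1 An Unknown Set

**Proposition 5.1** *For every $\alpha\in\{-1,0,1\}$, finding a $\delta$-solution as in Theorem 2.1(ii) requires at least $\frac12(120\sqrt\delta)^{-(n-1)}$ queries, even if $f$ and $g$ are known affine functions and $\Gamma$ is a known ball.*

**Proof.** Let $c=2e_1$, $r=\sqrt{4+\alpha}$ and $\tau=4\delta$. Set
$$\Omega_0=B(c,r),\qquad\Gamma=B(-c,r),\qquad f(x)=-c\cdot(x-c),\qquad g(w)=c\cdot(w+c).$$
Expanding the product shows that
$$q(z)-\alpha=F(z)+(x-c)\cdot(w+c)-r^2. \tag{8}$$

Consider the unit vectors with first coordinate in $[1/4,1/2]$. Their projections on the last $n-1$ coordinates fill the set $\{\sqrt3/2\le\|y\|\le\sqrt{15}/4\}$, which contains a ball of radius $1/20$. We can therefore choose $I\ge(120\sqrt\delta)^{-(n-1)}\ge6$ such vectors $u_i$ at mutual distances at least $6\sqrt\delta$. Instance $i$ uses
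$$\Omega_i=\operatorname{conv}\big(\Omega_0\cup\{c+(1+\tau)ru_i\}\big).$$

Take $\bar z=(c,-3c/2)$, so that $\bar\gamma=-2$. In every instance, $B(\bar z,1/2)\subseteq D\subseteq B(0,7)$ and $F\le10$ on $D$. By (8), $\gamma^*\ge-\tau r^2\ge-1$. Thus (1) holds with $M=12$.

Let
$$U_i=\{c+tv\mid t>0,\ \|v\|=1,\ v\cdot u_i\ge1/(1+\tau)\}.$$
Its directions satisfy $\|v-u_i\|^2<2\tau=8\delta$, so the sets $U_i$ are disjoint. For any other unit direction $v$, the halfspace $\{x\mid v\cdot(x-c)\le r\}$ contains $\Omega_i$. It supports both $\Omega_0$ and $\Omega_i$ at $c+rv$. Hence the two sets coincide outside $U_i$, and the oracle can give the same answers there.

The point $(c+(1+\tau)ru_i,\ -c+ru_i)$ belongs to $\Omega_i\times\Gamma$. Since $c\cdot u_i\in[1/2,1]$ and $r\ge\sqrt3$, it satisfies
$$F=-\tau r\,(c\cdot u_i)<-3\delta,\qquad q-\alpha=\tau r\,(r-c\cdot u_i)>\delta .$$
So $\phi(\delta)\le-3\delta$, and every $\delta$-solution of instance $i$ has $F\le-2\delta$. If such a solution had $x\notin U_i$, then $x\in\Omega_0$, and (8) would give $F\ge q-\alpha\ge-\delta$. Lemma 5.1 now applies. □

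### 5.2 An Unknown Objective

For $\alpha=-1$, a logarithmically homogeneous objective produces an $n$-dimensional set of optimal solutions. This accounts for the larger exponent.

**Proposition 5.2** *For $\alpha=-1$, finding a $\delta$-solution as in Theorem 2.1(ii) requires at least $\frac12(555\sqrt\delta)^{-n}$ queries, even if $\Omega$ and $\Gamma$ are known balls and $g$ is known.*

**Proof.** For $x=(x_1,x')\in\mathbb R\times\mathbb R^{n-1}$, put $x_\pm=x_1\pm\|x'\|$. Where $x_->0$, let $\psi(x)=-\frac12\log(x_+x_-)$, and let $\psi=+\infty$ elsewhere. With $c=\frac54e_1$, set
$$\Omega=B(c,1/2),\qquad\Gamma=-\Omega,\qquad f_0=\psi,\qquad g(w)=\psi(-w).$$
On $\Omega$ we have $x_\pm\in[1/2,2]$. The eigenvalues of $\nabla^2\psi(x)$ are $x_+^{-2}$, $x_-^{-2}$ and, with multiplicity $n-2$, $(x_+x_-)^{-1}$. Hence $\nabla^2\psi\succeq\frac14\mathrm{Id}$ on $\Omega$. For $x,y\in\Omega$,
$$x\cdot y\ge\tfrac12(x_+y_-+x_-y_+)\ge(x_+x_-y_+y_-)^{1/2}=e^{-\psi(x)-\psi(y)}.$$
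Taking $y=-w$, we obtain, for all $z\in D$ and $t\ge0$,
$$q(z)\ge-1-t\quad\Longrightarrow\quad f_0(x)+g(w)\ge-\log(1+t)\ge-t. \tag{9}$$

Let $\theta=\sqrt{192\,\delta}<1/10$. Choose $I\ge(40\theta)^{-n}\ge(555\sqrt\delta)^{-n}\ge6$ points $x^i\in B(e_1,1/20)$ at mutual distances at least $2\theta$. The open balls $U_i$ with centers $x^i$ and radius $\theta$ are disjoint, lie in $\Omega$, and do not contain $c$. Instance $i$ uses
$$f_i(x)=\psi(x)-\frac{\big(\max\{0,\ \theta^2-\|x-x^i\|^2\}\big)^2}{32\,\theta^2}.$$
The subtracted term is $C^1$ and vanishes outside $U_i$. Its Hessian in $U_i$ is at most $\frac14\mathrm{Id}$, and its maximum value is $6\delta$. Thus $f_i$ is convex, and it agrees with $f_0$ to first order outside $U_i$.

Take $\bar z=(c,-c)$, so that $\bar\gamma=-2\log(5/4)$. We have $F\le2\log2$ on $D$, and $\gamma^*\ge-6\delta$ by (9). Thus (1) holds with $M=2$.

Now let $x=x^i$ and $y=(1-2\delta)(x_1,-x')/(x_+x_-)$. Then $y_\pm=(1-2\delta)/x_\mp\in[0.9,1.1]$. Therefore
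$$\|y-c\|^2=\tfrac12\big((y_+-\tfrac54)^2+(y_--\tfrac54)^2\big)<\tfrac14,$$
and $(x,-y)\in D$. In instance $i$, this point satisfies
$$q=-1+2\delta>\alpha+\delta,\qquad F=-6\delta-\log(1-2\delta)\le-3\delta .$$
So every $\delta$-solution of instance $i$ has $F\le-2\delta$. By (9) with $t=\delta$, its first block lies in $U_i$. Lemma 5.1 now applies. □

Theorem 2.1(ii) follows from Proposition 5.1 for $\alpha\in\{0,1\}$ and from Proposition 5.2 for $\alpha=-1$.

## 6 The Rate of Algorithm $R_1$

In [1], the objective is available explicitly and only the two sets are approximated. We now bound the work of Algorithm $R_1$ of [1, Section 5.1] in that setting.

The algorithm uses tolerances $0<\varepsilon<\bar\varepsilon\le1$ and $\varepsilon'=\bar\varepsilon\delta$. It maintains closed convex sets $S\supseteq\Omega$ and $Q\supseteq\Gamma$, and a value $\gamma$ which is initially $+\infty$. Let
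$$h=\sup\{q(y)-\alpha\mid y\in S\times Q,\ F(y)\le\gamma\}.$$
A call to the nonconvex solver $\Theta$ either certifies $h\le\delta$, which stops the algorithm, or returns an admissible $y$ with $q(y)-\alpha\ge\bar\varepsilon h>\bar\varepsilon\delta$. Each block of $y$ that lies outside its set is then cut off. Let $z=(1-\sigma)y+\sigma\bar z$, where $\sigma\ge0$ is the least value for which $z\in D$.

If $q(z)-\alpha<\varepsilon h$, we say that the call is *null*, and $\Theta$ is called again. Otherwise the call is *serious*, and $\gamma$ is replaced by $F(z')$, where $z'\in[\bar z,z]$ satisfies $q(z')=\alpha$. The proof below also covers the implementable test of [1], in which $\varepsilon h$ is replaced by $(\varepsilon/\bar\varepsilon)(q(y)-\alpha)$.

**Theorem 6.1** *Consider an instance of $\mathcal P(n,\alpha,\rho,\kappa)$ and $0<\delta\le\rho^2$. Suppose that initially $S\times Q\subseteq B(0,\rho)$, that the cuts are those returned by the queries of Section 2, and that no cut is removed. Then:*

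*(i) there are at most $4n\big(36\kappa\rho^2/((\bar\varepsilon-\varepsilon)\delta)\big)^{(n-1)/2}$ null calls;*

*(ii) there are at most $2\rho^2\log\kappa/(\varepsilon\delta)$ serious calls;*

*(iii) if $\gamma^*$ is finite and $\phi(t)\le\gamma^*+Lt$ for some $L>0$ and all small $t\ge0$, then $\gamma-\gamma^*$ decreases linearly over the serious calls, and their number is $O(\log(1/\delta))$ as $\delta\downarrow0$.*

**Proof.** We use the normalization (3).

(i) At a null call, $q(z)-\alpha<(\varepsilon/\bar\varepsilon)(q(y)-\alpha)$. Hence
$$2\sigma\ge q(y)-q(z)>(\bar\varepsilon-\varepsilon)\delta=:2\eta .$$
The step $\sigma$ is determined by one of the two blocks. Consider the null calls at which it is determined by the first. At each of them, the first block $s$ of $z$ lies on $\partial\Omega$, and a cut $a\cdot(x-s)\le0$ with $\|a\|=1$ is added. By (3), $a\cdot(s-\bar x)\ge1/\kappa$.

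Let primes denote a later call of the same kind. The first block of $y'$ satisfies the earlier cut, so
$$a\cdot(s'-s)\le\sigma'a\cdot(\bar x-s)\le-\eta/\kappa .$$
Also $a'\cdot(s-s')\le0$, because $s\in\Omega$. Choose $t,t'\ge1$ so that $p=s+ta$ and $p'=s'+t'a'$ have norm $2$. Then
$$\|p-p'\|^2\ge2(s-s')\cdot(ta-t'a')\ge2\eta/\kappa=:\zeta^2 .$$
Since $\zeta\le1$, comparing the balls $B(p,\zeta/2)$ with a shell around the sphere of radius $2$ bounds the number of these calls by $2n(6/\zeta)^{n-1}$. The second block is treated in the same way.

(ii) At a serious call, write $z'=(1-\lambda)z+\lambda\bar z$. Then $2\lambda\ge q(z)-\alpha\ge\varepsilon h>\varepsilon\delta$. By convexity and (3), the new value satisfies
$$1/\kappa\le F(z')\le(1-\lambda)\min\{\gamma,1\}. \tag{10}$$
After $\ell$ serious calls we thus have $1/\kappa\le e^{-\ell\varepsilon\delta/2}$, which gives the bound.

(iii) Let the hypothesis hold on $[0,t_0]$ in normalized units, with $t_0>0$, and set $\mu=\min\{1/L,t_0\}$. Consider a serious call after the first, so that $\gamma^*\le\gamma\le1$. No point of $R(\gamma)$ has $q>\alpha+h$, and hence $\gamma\le\phi(h)$. If $h\le t_0$, this gives $\gamma-\gamma^*\le Lh$. Otherwise $\gamma-\gamma^*\le1\le h/t_0$. In both cases $h\ge\mu(\gamma-\gamma^*)$.

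By (10), the call decreases $\gamma$ by at least
$$\lambda\gamma\ge\frac{\varepsilon h}{2\kappa}\ge\frac{\varepsilon}{2\kappa}\max\{\mu(\gamma-\gamma^*),\ \delta\}.$$
Therefore $\gamma-\gamma^*$ contracts by the factor $1-\varepsilon\mu/(2\kappa)$, and no serious call can occur once $\gamma-\gamma^*<\varepsilon\delta/(2\kappa)$. □

The hypothesis of (iii) is the conclusion of [1, Theorem 3.1].

**Remark 6.1** When $f$ and $g$ are explicit, $\Theta$ works on known data, and each call is followed by at most two queries. For fixed $n\ge3$, Theorem 6.1 thus gives $O(\delta^{-(n-1)/2})$ queries for every $\alpha$, which is optimal by Proposition 5.1. The larger exponent for $\alpha=-1$ in Theorem 2.1 is therefore the price of learning the objective. Unlike Theorem 2.1(i), this count excludes the work done inside $\Theta$.

## 7 Conclusions

For $n\ge2$ and on the classes of Theorem 2.1(ii), the oracle complexity of SRP is of order $\delta^{-(n-1)/2}$ when $\alpha\ge0$ and $\delta^{-n/2}$ when $\alpha<0$. One deterministic algorithm attains these orders in both queries and arithmetic operations. It gives the accuracy guarantee of [1] without a nonconvex solver, and its slightly infeasible variant converges to the optimal value without regularity. The bounds refer to exact real arithmetic, and we have not tried to optimize the constants. The lower bounds are proved at a fixed radius, so the sharp joint dependence on $\rho$ and $\delta$ is not settled here.
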